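# A Spectral Dichotomy for Gradient Descent with Infinite Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite dataset, a positive definite tangent kernel and a Polyak-Łojasiewicz (PL) loss make gradient descent converge to a global optimum. With infinite data the kernel can still be positive definite, but it has no spectral gap. We determine when this matters for translation invariant kernels on tori. If the eigenvalues at frequency $n$ are comparable to a nonincreasing function $\lambda(n)$, then gradient descent minimizes every PL loss with a Lipschitz gradient and a unique minimizer if and only if $\sum_j\sqrt{\lambda(2^{j+C})/\lambda(2^j)}=\infty$ for every $C$. The threshold lies at $\lambda(n)=n^{-c\log\log n}$. Past it, we construct a loss that gradient descent never halves, from any initial function in an arbitrarily large ball. This loss is least squares after a compactly supported change of output coordinates. On the circle, the failure occurs for infinitely wide GELU, SiLU and Softplus networks, but not for ReLU networks. It also appears on $d$ samples, where halving the loss takes $\exp(d^c)$ steps while least squares needs $O(1)$.

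## 1 Introduction

A common way to prove that a wide network can be trained is to combine the PL condition on the loss (Polyak, 1963) with a lower bound on the neural tangent kernel (NTK) of Jacot et al. (2018). Terjék & González-Sánchez (2022) give this argument a general form. Their dataset is an arbitrary probability measure $\mu$, and their loss is the integral of a pointwise loss that is PL but possibly nonconvex. They require the NTK to be coercive on $L^2(\mu,\mathbb R^l)$, and they remark that with infinite data this is stronger than positive definiteness.

In fact it is too strong to hold. Under the hypotheses of their Lemma 4.3, the NTK has finite trace $\int\|\partial_\theta N(x,\theta)\|_F^2\,d\mu(x)$, so it is not coercive on an infinite dimensional space. This raises a question: *with infinite data, is positive definiteness enough?*

There is good reason to expect so. Every critical point is still a global optimum, every finite sample can still be fitted at a linear rate, and for convex losses the answer is yes.

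In this work we show that the answer depends on the decay of the eigenvalues, and we find the exact condition. When they decay too quickly, training can create oscillations at ever higher frequencies, and it abandons each one before the kernel can correct the error that it causes.

We list our contributions in Subsection 1.1 and fix notation in Section 2. Section 3 states the dichotomy, and Section 4 treats finite samples and wide networks. Sections 5 and 6 discuss related work and limitations. The appendices contain complete proofs.

### 1.1 Contributions

- A necessary and sufficient spectral condition for global convergence on PL losses with infinite data.
- For every kernel violating the condition, a loss on which training stalls from an open set of initial functions, at all standard learning rates.
- A stretched exponential lower bound, in the sample size, on the number of steps needed to halve the training loss.
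- A proof that standard smooth rectifiers violate the condition.

## 2 Preliminaries

Let $\nu$ be the uniform probability measure on $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$, and let $e_\xi(x)=e^{\mathrm i\xi\cdot x}$ for $\xi\in\mathbb Z^k$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\nu)$ and of operators on it, and $H^r$ for the Sobolev spaces. The projection onto the frequencies $|\xi|\le n$ is $P_n$, and $P_n^\perp=\mathrm{Id}-P_n$.

A *kernel* is an operator $Ke_\xi=\kappa_\xi e_\xi$ with $\kappa_\xi=\kappa_{-\xi}>0$. It acts on vector valued functions coordinatewise.

**Definition 2.1 (Profile).** A nonincreasing function $\lambda:[0,\infty)\to(0,\infty)$ tending to $0$ is a profile of $K$ if, for some $B\ge1$ and all $\xi$,
$$B^{-1}\lambda(B|\xi|)\le\kappa_\xi\le B\lambda(|\xi|/B).$$

**Definition 2.2 (Admissible loss).** A function $\ell:\mathbb R^l\to[0,\infty)$ is admissible if it vanishes exactly at $0$, its gradient is $L$-Lipschitz for some $L$, and $\frac12|\nabla\ell|^2\ge\lambda_\ell\,\ell$ for some $\lambda_\ell>0$.

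The PL inequality implies quadratic growth (Karimi et al., 2016, Theorem 2), so an admissible loss satisfies
$$\tfrac{\lambda_\ell}2|z|^2\le\ell(z)\le\tfrac L2|z|^2,\qquad \lambda_\ell|z|\le|\nabla\ell(z)|\le L|z|.\tag{1}$$

Given a target $t$ and a dataset $\mu$, let $\mathcal L_\mu(f)=\int\ell(f-t)\,d\mu$. Gradient descent (GD) is the iteration
$$f_{i+1}=f_i-\alpha K_\mu\nabla\ell(f_i-t),\qquad K_\mu g=\sum_\xi\kappa_\xi\Big(\int g\,e_{-\xi}\,d\mu\Big)e_\xi.\tag{2}$$
Infinite data means $\mu=\nu$, so that $K_\mu=K$. In that case (2) is ordinary gradient descent on $\theta\mapsto\mathcal L_\nu(f_0+K^{1/2}\theta)$ started at $\theta=0$. We consider empirical measures $\mu$ only when $\sum_\xi\kappa_\xi<\infty$.

## 3 Nonconvex Optimization without a Spectral Gap

Throughout this section $\mu=\nu$. The proofs are in Appendices A and B.

**Definition 3.1 (Slow Decay (SD) condition).** A profile $\lambda$ is SD if
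$$\sum_{j\ge0}\sqrt{\frac{\lambda(2^{j+C})}{\lambda(2^j)}}=\infty\quad\text{for every integer }C\ge1.$$

**Theorem 3.2 (Spectral dichotomy).** *Let $K$ be a kernel with profile $\lambda$.*

*(i) Suppose that $\lambda$ is SD. Then $\mathcal L_\nu(f_i)\to0$ for every $l$, every admissible $\ell$, all $t,f_0\in L^2(\nu,\mathbb R^l)$ and every $\alpha\in(0,2/(L\|K\|))$.*

*(ii) Suppose that $\lambda$ is not SD. Then there is an $r$ such that for every $R>0$ there exist*

- *a smooth diffeomorphism $\Psi$ of $\mathbb R^{17}$, equal to the identity near $0$ and outside a compact set, and*
- *a continuous target $t:\mathbb T^k\to\mathbb R^{17}$*

*with the following property. The loss $\ell=\frac12|\Psi|^2$ is admissible, with constants independent of $R$. For every $f_0$ with $\|f_0\|_{H^r}\le R$ and every $\alpha\in(0,1/\|K\|]$,*
$$\mathcal L_\nu(f_i)\ge\tfrac12\mathcal L_\nu(f_0)>0\quad\text{for all }i\ge0.$$

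The loss in (ii) has $L\ge2$, so the learning rates in (ii) include all those in (i). The next lemma locates the threshold.

**Lemma 3.3.** *A profile is SD if $\liminf_{n\to\infty}\frac{\log(1/\lambda(n))}{\log n\,\log\log n}=0$. It is not SD if $\lambda(n)=n^{-c\log\log n}$ for some $c>0$ and all large $n$.*

Failure requires both nonconvexity and several outputs, by the following standard argument.

**Lemma 3.4.** *If the admissible loss $\ell$ is convex, or if $l=1$, then the conclusion of Theorem 3.2(i) holds for every profile.*

*Proof sketch of Theorem 3.2.* For (i), reaching frequency $n$ requires a parameter path of length about $\lambda(n)^{-1/2}$. Until then $\nabla\ell(f_i-t)$ keeps a fixed part of its norm below frequency $2^Cn$, because $\nabla\ell$ is Lipschitz. The slope along the path is therefore at least of order $\lambda(2^Cn)^{1/2}$. The SD series measures the loss that an escape to infinite frequency would consume.

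For (ii), one output $z$ is made to oscillate like $e^{\mathrm inx}$, and another output $u$ is asked to match $z^Q$ for a large fixed $Q$. The gradient in $u$ has constant size but frequency $Qn$, so the kernel barely responds to it. Long before it does, a weak force moves $z$ to a higher frequency.

This force is a product of the residuals of further outputs, which are fitting lacunary Fourier series. Each time they learn one more term, the force switches to the next pattern. It also pulls $z$ back towards the current pattern, which makes the cascade stable. One last output lets us extend the construction to a global PL loss. ∎

The failure does not depend on the optimum being out of reach. If the loss may depend on $x$, the unique optimum can be taken to be a constant function (Remark B.3).

## 4 Overparameterized Learning

The proofs for this section are in Appendix C.

### 4.1 Finite Samples

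Let $\mu=\frac1d\sum_{n=1}^d\delta_{x_n}$, with the $x_n$ drawn independently from $\nu$. The Gram matrix of $K$ is almost surely positive definite. Theorem 3.5 of Terjék & González-Sánchez (2022) therefore gives linear convergence of the training loss to $0$, for every admissible loss and small $\alpha$. For smooth kernels, this convergence can take very long to become visible.

**Theorem 4.1 (Time to halve the loss).** *Let $K$ have profile $e^{-n^\beta}$ with $\beta>0$, and let $b\ge1$ be an integer. Then $r$, $\Psi$ and $t$ in Theorem 3.2(ii) can be chosen so that $t\in C^b$ and the following holds for some $c>0$ and all large $d$.*

*With probability at least $1-e^{-d^c}$ over the sample, for all $f_0$ and $\alpha$ as in Theorem 3.2(ii), the iterates (2) satisfy*
$$\mathcal L_\mu(f_i)\ge\tfrac12\mathcal L_\mu(f_0)\quad\text{and}\quad\mathcal L_\nu(f_i)\ge\tfrac12\mathcal L_\nu(f_0)\qquad\text{for all }i\le e^{d^c}.$$

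The loss and the target do not depend on $d$, and the labels are noiseless.

For comparison, let $t$ and $f_0$ be continuous. By induction and the uniform law of large numbers, each fixed iterate of (2) converges uniformly to its infinite data counterpart as $d\to\infty$, almost surely. Hence, whenever Theorem 3.2(i) or Lemma 3.4 applies, the number of steps needed to halve the loss stays bounded in $d$. This includes least squares with the kernel and target of Theorem 4.1.

### 4.2 Infinitely Wide Networks

Let $k=1$ and $\bar x=(\cos x,\sin x,1)$, and consider
$$N(x,\theta)=\frac1{\sqrt m}\sum_{n=1}^m a_n\,\phi(\langle w_n,\bar x\rangle)$$
with independent standard Gaussian $a_n\in\mathbb R^l$ and $w_n\in\mathbb R^3$. This is the scaling of Jacot et al. (2018), with the width factor outside the activation.

By the *infinitely wide network* we mean the iteration (2) for the limiting NTK
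$$\mathbb E\big[\phi(\langle w,\bar x\rangle)\phi(\langle w,\bar x'\rangle)\big]+\langle\bar x,\bar x'\rangle\,\mathbb E\big[\phi'(\langle w,\bar x\rangle)\phi'(\langle w,\bar x'\rangle)\big].$$
The coordinates of $f_0$ are independent centered Gaussian processes whose covariance is the first summand.

**Theorem 4.2 (The role of the activation).** *For the ReLU, this kernel has an SD profile. For the GELU it has profile $e^{-n}$. For the SiLU and the Softplus, shifted by any constant, it has profile $e^{-n^{2/3}}$.*

*Consequently, for each of these three smooth activations and each $\delta>0$, there are an admissible loss and a Lipschitz target for which the loss bounds of Theorems 3.2(ii) and 4.1 hold with probability at least $1-\delta$ over the initialization.*

## 5 Related Work

Our setting is the prototype problem of Terjék & González-Sánchez (2022), which extends the PL analyses of Polyak (1963) and Liu et al. (2022). These results for composite problems need a spectral gap. Su & Yang (2019) show that the gap closes as the sample grows, and give guarantees for least squares that do not use it. Gentile & Welper (2022) replace it by coercivity in a negative Sobolev norm, again for least squares. McNamara et al. (2024) treat a convex variational objective. Chizat et al. (2026) obtain local Łojasiewicz inequalities for flows of kernel discrepancies. The trade between regularity and slope in our proof of (i) is in the spirit of these Sobolev arguments.

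The closest result we know for a nonconvex functional is that of Riedl et al. (2025). They train an infinitely wide network inside a semilinear PDE, with a kernel that has no gap, and prove *weak* convergence of the solution to the target. In our setting the functional gradient likewise tends weakly to $0$ for every kernel. Theorem 3.2 says exactly when this can be upgraded to convergence of the loss. We know of no earlier necessary and sufficient condition of this kind, nor of an earlier example of stalling under the PL condition.

Ma & Belkin (2017) show that smooth kernels make least squares slow as the required accuracy increases. In Theorem 4.1 the accuracy is fixed. Boumal et al. (2026) prove that a smooth PL function with a unique minimizer is a quadratic composed with a diffeomorphism. Theorem 3.2(ii) shows that even a compactly supported diffeomorphism can destroy convergence.

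The idea of designing a nonlinearity that passes a pattern from scale to scale is borrowed from Tao (2016). The norm with the maximum over time inside the sum over frequencies follows Chemin & Lerner (1995).

## 6 Limitations and Future Directions

Our results concern fixed translation invariant kernels and uniform data on tori. We do not treat spheres of higher dimension, other data distributions or feature learning at finite width. Theorem 3.2(i) assumes a unique minimizer.

The loss in Theorem 3.2(ii) is engineered. Its condition number is very large, and the exponent $c$ in Theorem 4.1 is small. The results therefore limit what the PL condition can guarantee, and do not predict failure for losses in common use. We do not know whether the number of outputs can be reduced from $17$ to $2$.

## References

- Boumal, N., Criscitiello, C., and Rebjock, Q. Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.
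- Chemin, J.-Y. and Lerner, N. Flot de champs de vecteurs non lipschitziens et équations de Navier-Stokes. *J. Differential Equations*, 121, 1995.
- Chizat, L., Colombo, M., Colombo, R., and Fernández-Real, X. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
- Gentile, R. and Welper, G. Approximation results for gradient descent trained shallow neural networks in 1d. arXiv preprint, 2022.
- Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- Karimi, H., Nutini, J., and Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.
- Liu, C., Zhu, L., and Belkin, M. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.*, 59, 2022.
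- Ma, S. and Belkin, M. Diving into the shallows: a computational perspective on large-scale shallow learning. arXiv:1703.10622, 2017.
- McNamara, D., Loper, J., and Regier, J. Globally convergent variational inference. *NeurIPS*, 2024. arXiv:2501.08201.
- Polyak, B. T. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.*, 3, 1963.
- Riedl, K., Sirignano, J., and Spiliopoulos, K. Global convergence of adjoint-optimized neural PDEs. arXiv:2506.13633, 2025.
- Su, L. and Yang, P. On learning over-parameterized neural networks: A functional approximation perspective. arXiv:1905.10826, 2019.
- Tao, T. Finite time blowup for an averaged three-dimensional Navier-Stokes equation. *J. Amer. Math. Soc.*, 29, 2016.
- Terjék, D. and González-Sánchez, D. A framework for overparameterized learning. arXiv:2205.13507, 2022.

## A Convergence under Slow Decay

Write $h_i=f_i-t$, $g_i=\nabla\ell(h_i)$ and $a_i=\|K^{1/2}g_i\|$. Since $\nabla\ell$ is $L$-Lipschitz,
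$$\mathcal L_\nu(f_{i+1})\le\mathcal L_\nu(f_i)-\alpha\big(1-\tfrac12\alpha L\|K\|\big)a_i^2.$$
Thus the loss is nonincreasing and $\sum_ia_i^2<\infty$. The sequence $g_i$ is bounded by (1), and $K^{1/2}$ has dense range, so $g_i\to0$ weakly.

If the loss does not tend to $0$, then (1) gives constants $\gamma,H>0$ such that
$$\|g_i\|\ge\gamma,\qquad \gamma/L\le\|h_i\|\le H\qquad\text{for all }i.\tag{3}$$
We put $R_j=\lambda(2^j)^{-1/2}$. This sequence is nondecreasing and unbounded.

**Proof of Theorem 3.2(i).** Assume (3), and let $\tau_i=\alpha\sum_{i'<i}a_{i'}$ be the path length. With $n=B2^j$,
$$\|P_n^\perp h_i\|\le\|P_n^\perp h_0\|+\sqrt B\,\tau_i/R_j.$$
Let $c=\gamma/(8L\sqrt B)$. If $j\ge j_1$ for a suitable $j_1\ge1$, and $\tau_i\le cR_j$, the right side is at most $\gamma/(4L)$. Then $\tilde g=\nabla\ell(P_nh_i)$ satisfies $\|g_i-\tilde g\|\le\gamma/4$.

The function $\tilde g$ is Lipschitz, and $\|\nabla_x\tilde g\|\le L\|\nabla_xP_nh_i\|\le LnH$. Fix an integer $C\ge1$ with $LHB^22^{-C}\le\gamma/4$, and let $n'=2^{j+C}/B$. Parseval's identity gives $\|P_{n'}^\perp\tilde g\|\le LnH/n'\le\gamma/4$. Hence $\|P_{n'}g_i\|\ge\gamma/2$. With $c'=\gamma/(2\sqrt B)$, we have shown that
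$$j\ge j_1\ \text{ and }\ \tau_i\le cR_j\quad\Longrightarrow\quad a_i\ge c'/R_{j+C}.$$

Since $a_i\to0$, this forces $\tau_i\to\infty$. The implication applies whenever $[\tau_i,\tau_{i+1})$ meets $(cR_{j-1},cR_j]$, and therefore
$$\infty>\alpha\sum_ia_i^2=\sum_ia_i(\tau_{i+1}-\tau_i)\ge cc'\sum_{j\ge j_1}\frac{R_j-R_{j-1}}{R_{j+C}}.$$
Let $\rho_j=R_j/R_{j+C}\in(0,1]$. The numbers
$$\omega_j=\rho_j(1-\rho_{j-C})=\frac{R_j-R_{j-C}}{R_{j+C}}\le\sum_{j-C<j'\le j}\frac{R_{j'}-R_{j'-1}}{R_{j'+C}}$$
are then summable.

Fix a residue class modulo $C$. The product of the $\rho_j$ over this class telescopes to $0$. If $\rho_j>\frac12$ for all large $j$ in the class, then $\sum(1-\rho_j)<\infty$ and the product would be positive. So $\rho_{j-C}\le\frac12$ for arbitrarily large $j$ in the class. For such a $j$, once it is large enough, $\rho_j\le2\omega_j\le\frac12$. By induction the same holds at all later indices of the class.

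Thus $\sum_j\rho_j<\infty$, which contradicts the SD condition. ∎

**Proof of Lemma 3.3.** For $J\ge C$, the inequality of arithmetic and geometric means gives
$$\sum_{j<J}R_j/R_{j+C}\ge J\,(R_0/R_{J+C})^{C/J}.$$
Under the first hypothesis, $\log R_{J+C}=o(J\log J)$ along a subsequence, and there the right side is $J^{1-o(1)}$. Under the second, $R_j/R_{j+C}=O(j^{-cC(\log2)/2})$, which is summable for large $C$. ∎

**Proof of Lemma 3.4.** In both cases (1) gives $\langle\nabla\ell(z),z\rangle\ge\frac{\lambda_\ell}2|z|^2$. Assume (3), and write $h_i=h_0+K^{1/2}\theta_i$ with $\theta_i$ the parameter iterates. By density, choose $\bar\theta$ such that $\bar h=h_0+K^{1/2}\bar\theta$ has norm at most $\lambda_\ell\gamma/(4L^2)$. Then $\langle g_i,h_i-\bar h\rangle\ge\frac{\lambda_\ell}4\|h_i\|^2$, so
$$\|\theta_{i+1}-\bar\theta\|^2\le\|\theta_i-\bar\theta\|^2-\frac{\alpha\lambda_\ell\gamma^2}{2L^2}+\alpha^2a_i^2.$$
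Summing over $i$ gives a contradiction. ∎

## B Stalling under Fast Decay

### B.1 Scales and Norms

We need an integer $q\ge100$, with associated scales $M_j=q^j$ and $n_j=M_j/10$, and a positive summable sequence $\epsilon_j$ such that, for some $D\ge1$,
$$D^{-1}\le\frac{\epsilon_{j+1}^3}{\epsilon_j^3}\le D,\qquad \delta_j:=\frac{\lambda(n_{j+1}/B)}{\lambda(3BM_j)}=O(\epsilon_j^{10}).\tag{4}$$

These exist whenever $\lambda$ is not SD. Indeed, take $C$ for which $\rho_j=\sqrt{\lambda(2^{j+C})/\lambda(2^j)}$ is summable, and an integer $b_0$ with $2^{b_0}\ge10B$. Put $a=2b_0+5C$ and $q=2^a$. Then
$$\delta_j\le\frac{\lambda(2^{aj+b_0+5C})}{\lambda(2^{aj+b_0})}=\prod_{m=0}^4\rho_{aj+b_0+mC}^2 .$$
So $\delta_j^{1/10}\le\sum_{m=0}^4\rho_{aj+b_0+mC}$ is summable. The sequence $\epsilon_j=\sum_{j'\ge0}2^{-|j-j'|}\delta_{j'}^{1/10}$ is summable and satisfies (4) with $D=8$.

Set $Q=2q^3+20$. By (4), $\epsilon_j$ decays at most geometrically, so we can fix $r>k/2$ with $M_j^{k/2-r}=O(\epsilon_j^6)$.

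The construction starts at a large index $j_0$. From now on, implicit constants and constants $c>0$ depend only on $K$ and the choices above. They do not depend on $j$, $j_0$, $\alpha$ or $f_0$.

Stage $j\ge j_0$ runs from step $i_j$ to step $i_{j+1}$, where
$$i_{j_0}=0,\qquad i_{j+1}=i_j+2\lceil T_j/\alpha\rceil,\qquad T_j=\epsilon_j^{-4}/\lambda(3BM_j).$$
Since $T_j/T_{j+1}=O(\delta_j)\to0$ and $\alpha\le1/\|K\|$, we have $\alpha i_{j+1}=O(T_j)$. By Definition 2.1 and (4),
$$\kappa_\xi T_j\ge\epsilon_j^{-4}/B\ \text{ if }|\xi|\le3M_j,\qquad \kappa_\xi T_j=O(\epsilon_j^6)\ \text{ if }|\xi|>n_{j+1}.\tag{5}$$

For a function $g$, and for a finite sequence of functions $(g_i)_{i\in I}$, define
$$\|g\|_A=\sum_\xi|\hat g(\xi)|,\qquad \|g\|_I=\sum_\xi\max_{i\in I}|\hat g_i(\xi)|.$$
Both norms dominate the supremum norm, are invariant under complex conjugation, and are submultiplicative. In particular, polynomials in the coordinates and their conjugates are Lipschitz on bounded sets in either norm, uniformly in $I$. By the Cauchy-Schwarz inequality, $\|P_n^\perp g\|_A=O(n^{k/2-r})\|g\|_{H^r}$.

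### B.2 A Polynomial Loss

Write points of $\mathbb R^{17}$ as $h=(y,z,u,w)$, where
$$y=(v,s,p)\in\mathbb C\times\mathbb C\times\mathbb C^2,\qquad z,u\in\mathbb C^2,\qquad w\in\mathbb R.$$
The coordinates of $\mathbb C^2$ are indexed by $a\in\mathbb Z/2\mathbb Z$, and $p\cdot\bar z=\sum_ap_a\bar z_a$. Define
$$G(h)=\tfrac12\big(|y|^2+|u|^2+w^2\big)+\operatorname{Re}\Big[\bar v^2\big(\tfrac12s|z|^2-p\cdot\bar z\big)\Big]-\operatorname{Re}\sum_a\bar u_az_a^Q.$$
Its real gradient, in complex notation, is
$$\begin{aligned}
\nabla_vG&=v+\bar v\,(s|z|^2-2p\cdot\bar z), &\nabla_{z_a}G&=\operatorname{Re}(\bar v^2s)\,z_a-\bar v^2p_a-Qu_a\bar z_a^{Q-1},\\
\nabla_sG&=s+\tfrac12v^2|z|^2, &\nabla_{u_a}G&=u_a-z_a^Q,\\
\nabla_pG&=p-v^2z, &\nabla_wG&=w.
\end{aligned}\tag{6}$$
In particular $\nabla_uG\ne0$ on the compact set
$$E=\Big\{(y,z,u):\ |y|\le1,\ \ |z|\le3D+1,\ \ \max_a|z_a|\ge\tfrac1{2D},\ \ |u|\le\tfrac12(2D)^{-Q}\Big\}.$$

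For an integer $n$, abbreviate $e_n=e_{(n,0,\dots,0)}$. Let $Z_j:\mathbb T^k\to\mathbb C^2$ have $e_{M_{j-1}}$ in coordinate $j\bmod2$ and $e_{M_{j-2}}$ in the other coordinate. Then $Z_j$ and $Z_{j+1}$ agree in coordinate $j\bmod 2$.

Define $Y_j=(v^{(j)},s^{(j)},p^{(j)})$, which we call *level $j$*, by
$$v^{(j)}=\epsilon_je_{M_j},\qquad s^{(j)}=\frac{\epsilon_j^3-\epsilon_{j+1}^3}{\epsilon_j^2}\,e_{2M_j},\qquad p^{(j)}=\frac{\epsilon_j^3Z_j-\epsilon_{j+1}^3Z_{j+1}}{\epsilon_j^2}\,e_{2M_j}.$$
We have $\|Y_j\|_A=O(\epsilon_j)$, and the frequencies of $s^{(j)}$ and $p^{(j)}$ lie in $[2M_j,3M_j]$. By telescoping,
$$\sum_{m>j}\big(\overline{v^{(m)}}\big)^2s^{(m)}=\epsilon_{j+1}^3,\qquad \sum_{m>j}\big(\overline{v^{(m)}}\big)^2p^{(m)}=\epsilon_{j+1}^3Z_{j+1}.\tag{7}$$
Finally, let $Y_{\ge j}=\sum_{m\ge j}Y_m$ and $H_j=(Y_{\ge j},Z_j,0,0)$. We will show that stage $j$ carries a neighborhood of $H_j$ into a neighborhood of $H_{j+1}$.

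**Proposition B.1.** *Let $\eta>0$, and let $j_0$ be large enough. Suppose that $\|f_0\|_{H^r}\le1$, $\|f_0\|_A\le\epsilon_{j_0}^5$ and $0<\alpha\le1/\|K\|$. Define*
$$h_0=H_{j_0}+f_0,\qquad h_{i+1}=h_i-\alpha K\nabla G(h_i).$$
*Then $\|h_i\|_A\le3D+1$ and $h_i(x)\in E\times[-\eta,\eta]$ for all $i$ and $x$.*

**Proof.** We show by induction on $j$ that the conclusion holds for $i<i_j$, and that at step $i_j$
$$\|y-Y_{\ge j}\|_A\le\epsilon_j^{3/2},\quad \|z-Z_j\|_A\le\epsilon_j^{1/4},\quad \|(u,w)\|_A\le\epsilon_j^4,\quad \|P_{n_j}^\perp(h-H_j)\|_A\le\epsilon_j^5.\tag{8}$$
This is true for $j=j_0$. Assume it for $j$, and write $\epsilon=\epsilon_j$ and $P=P_{n_{j+1}}$.

*Step 1: a reference trajectory.* For $i_j\le i\le i_{j+1}$, let
$$\tilde y_i=(\tilde v_i,\tilde s_i,\tilde p_i)=(\mathrm{Id}-\alpha K)^{i-i_j}Y_j,$$
$$\sigma_i=\overline{\tilde v_i}^{\,2}\tilde s_i+\epsilon_{j+1}^3,\qquad \pi_i=\overline{\tilde v_i}^{\,2}\tilde p_i+\epsilon_{j+1}^3Z_{j+1}.$$
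Define $\tilde z_{i_j}=Z_j$ and $\tilde z_{i+1}=\tilde z_i-\alpha K(\sigma_i\tilde z_i-\pi_i)$.

The function $\sigma_i$ is a real constant of the form $\omega\epsilon_j^3+(1-\omega)\epsilon_{j+1}^3$. Each Fourier coefficient of $\pi_i$ equals the corresponding coefficient of $\omega\epsilon_j^3Z_j+(1-\omega)\epsilon_{j+1}^3Z_{j+1}$, with its own weight $\omega$. All these weights lie in $[0,1]$. By (5), they are at most $e^{-c/\epsilon^4}$ during the second half of the stage.

Consequently $\pi_i/\sigma_i$ has at most three nonzero coefficients. They sit at the frequencies $M_{j-2},M_{j-1},M_j$ and lie in $[0,D]$. In coordinate $j\bmod2$ the only coefficient is the one at $M_{j-1}$, and it lies in $[1/D,D]$.

Each coefficient of $\tilde z_{i+1}$ is a convex combination of those of $\tilde z_i$ and $\pi_i/\sigma_i$, with weight $\alpha\kappa_\xi\sigma_i$ on the latter. Hence $\tilde z_i$ has the same properties. Over the second half of the stage, (5) and $\sigma_i\ge\epsilon^3/D$ give $\prod_i(1-\alpha\kappa_\xi\sigma_i)\le e^{-c/\epsilon}$ for $|\xi|\le3M_j$. Therefore
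$$\|\tilde y_{i_{j+1}}\|_A+\|\tilde z_{i_{j+1}}-Z_{j+1}\|_A=O(e^{-c/\epsilon}).\tag{9}$$

*Step 2: high frequencies barely move.* Let $I=[i_j,i']$ with $i'\le i_{j+1}$. Suppose that $\|h_i\|_A\le3D+1$ for all $i<i'$, so that $\|\nabla G(h_i)\|_A=O(1)$ for these $i$. We have $P^\perp H_{j_0}=P^\perp H_{j+1}=(Y_{\ge j+1},0,0,0)$. Summing all updates since step $0$ and using (5),
$$\|P^\perp(h-H_{j+1})\|_I\le\|P^\perp f_0\|_A+\sup_{|\xi|>n_{j+1}}\kappa_\xi\cdot\sum_{i<i'}\alpha\|\nabla G(h_i)\|_A=O(\epsilon^6).\tag{10}$$

*Step 3: the gradient at low frequencies.* Suppose in addition that
$$\|Py-\tilde y\|_I\le2\epsilon^{3/2},\qquad \|Pz-\tilde z\|_I\le2\epsilon^{1/4},\qquad \|P(u,w)\|_I\le2\epsilon^4.\tag{11}$$
For large $j_0$, Step 1 together with (10) and (11) gives $\|h\|_I\le3D+1$, as well as $h_i(x)\in E\times[-\eta,\eta]$ for $i\in I$. We claim that, in the norm $\|\cdot\|_I$,
$$\begin{aligned}
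P\nabla_yG(h)&=Py+O(\epsilon^2),\\
P\nabla_zG(h)&=\sigma Pz-\pi+O(\epsilon^{7/2}),\\
P\nabla_{(u,w)}G(h)&=P(u,w)+O(\epsilon^5).
\end{aligned}\tag{12}$$

By (10), we may replace $h$ by $Ph+(Y_{\ge j+1},0,0,0)$ at a cost of $O(\epsilon^6)$. Expand (6), calling a factor *low* if it comes from $Ph$ and *high* if it comes from a level $m>j$.

A monomial containing a high factor has at most three low factors. Up to conjugation, its high part is a single factor or has one of the forms $v v$, $\bar vs$, $\bar vp$, $\bar v\bar vs$, $\bar v\bar vp$. Let $m$ be the largest level that occurs in it. Recall that $v^{(m)}$ has frequency $M_m$, that $s^{(m)}$ and $p^{(m)}$ have frequencies in $[2M_m,3M_m]$, and that $q\ge100$. Hence all frequencies of the high part have modulus at least $M_m/2$, unless it consists of three factors of the same level.

Apart from that case, the monomial only has frequencies of modulus at least $M_{j+1}/2-3n_{j+1}>n_{j+1}$, so $P$ annihilates it. The products of three factors of the same level are summed by (7). They produce the terms containing $\epsilon_{j+1}^3$ in the definitions of $\sigma$ and $\pi$.

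It remains to treat the monomials with only low factors. Since $\|Py\|_I=O(\epsilon)$, the nonlinear terms in $\nabla_yG$ are $O(\epsilon^2)$. In $\nabla_zG$, replacing $Py$ by $\tilde y$ costs $O(\epsilon^2\cdot\epsilon^{3/2})$, and the term containing $u$ is $O(\epsilon^4)$. This proves the first two lines of (12).

For the third, expand $(Pz_a)^Q$ in powers of $Pz_a-\tilde z_a$. The terms with at least $20$ such factors are $O(\epsilon^5)$. In the other terms, the first coordinate of every frequency is at least
$$(Q-19)M_{j-2}-19n_{j+1}>2M_{j+1}-19n_{j+1}=n_{j+1},$$
so $P$ annihilates them.

*Step 4: closing the induction.* Let $\Delta$ be one of the three errors $Py-\tilde y$, $Pz-\tilde z$ and $P(u,w)$. By (12), for $i\in I$ with $i<i_{j+1}$,
$$\hat\Delta_{i+1}(\xi)=(1-\gamma_i)\hat\Delta_i(\xi)+\gamma_i\hat\Xi_i(\xi).$$
Here $\gamma_i\in[0,1]$ equals $\alpha\kappa_\xi\sigma_i$ for the second error and $\alpha\kappa_\xi$ for the other two. The remainder $\Xi$ has $\|\Xi\|_I=O(\epsilon^2)$, $O(\epsilon^{1/2})$ and $O(\epsilon^5)$, respectively. Thus, for $i_j\le i\le\min(i'+1,i_{j+1})$,
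$$|\hat\Delta_i(\xi)|\le|\hat\Delta_{i_j}(\xi)|\prod_{i_j\le n<i}(1-\gamma_n)+\max_{n\in I}|\hat\Xi_n(\xi)|.\tag{13}$$

At step $i_j$ the three errors are the components of $P(h-H_j)$, so (8) gives (11) for $i'=i_j$. If (11) holds up to some $i'<i_{j+1}$, then summing (13) over $\xi$ and using (8) gives it up to $i'+1$, provided that $j_0$ is large. Step 3 supplies the bound on $\|h_{i'}\|_A$ that Step 2 needs for this longer interval. So (10), (11) and the conclusion of the proposition hold throughout the stage.

Finally, apply (13) at $i=i_{j+1}$. For $|\xi|\le n_j$ the product is at most $e^{-c/\epsilon}$, by (5). For $|\xi|>n_j$ the initial errors sum to at most $\epsilon^5$, by (8). The three errors therefore end the stage with $\|\cdot\|_A$ norms $O(\epsilon^2)$, $O(\epsilon^{1/2})$ and $O(\epsilon^5)$.

By (9) and (10), the four quantities in (8) at index $j+1$ are then $O(\epsilon^2)$, $O(\epsilon^{1/2})$, $O(\epsilon^5)$ and $O(\epsilon^6)$. Each exponent exceeds the required one, and $\epsilon_{j+1}\ge D^{-1/3}\epsilon$. So (8) holds for $j+1$ when $j_0$ is large. ∎

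### B.3 Extension to a PL Loss

**Lemma B.2.** *Let $S$ be large enough, and let $h_*=(0,0,0,-S)$. There is a smooth diffeomorphism $\Psi$ of $\mathbb R^{17}$, equal to the identity near $0$ and outside a compact set, such that $\ell=\frac12|\Psi|^2$ is admissible and*
$$\ell(h-h_*)=\tfrac12S^2+G(h)\quad\text{in a neighborhood of }E\times\{0\}.\tag{14}$$

**Proof.** Write $h=(\zeta,w)$ and $G(h)=G_0(\zeta)+w^2/2$. Let $\chi$ be a smooth cutoff that equals $1$ near $E\times\{0\}$ and has compact support in $\{|w|<1\}$. On this support, put
$$W(\zeta,w)=\sqrt{S^2+2Sw+2G_0(\zeta)-|\zeta|^2}-S.$$
As $S\to\infty$, we have $W-w\to0$ in $C^1$. Hence $\Psi_1(\zeta,w)=(\zeta,\,w+\chi\cdot(W-w))$ is a diffeomorphism for large $S$. Near $E\times\{0\}$ it satisfies
$$\tfrac12|\Psi_1(\zeta,w)-h_*|^2=\tfrac12S^2+Sw+G_0(\zeta).$$

Since $\nabla G_0\ne0$ on $E$, there is a compactly supported smooth vector field equal to $\nabla G_0/|\nabla G_0|^2$ near $E$. Its flow satisfies $G_0(\Phi_\tau\zeta)=G_0(\zeta)+\tau$ for $\zeta$ near $E$ and small $\tau$. Let $\psi$ be smooth, compactly supported in $(-1,1)$ and equal to $w^2/2-Sw$ near $0$. Then $\Psi_2(\zeta,w)=(\Phi_{\psi(w)}\zeta,\,w)$ is a diffeomorphism, and near $E\times\{0\}$
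$$\tfrac12|\Psi_1(\Psi_2(h))-h_*|^2=\tfrac12S^2+Sw+G_0(\zeta)+\psi(w)=\tfrac12S^2+G(h).$$

Set $\Psi(h)=\Psi_1(\Psi_2(h+h_*))-h_*$. Both $\Psi_1$ and $\Psi_2$ are the identity outside a compact set that avoids $h_*$, so $\Psi$ has the stated form. The Hessian of $\ell$ is continuous and is the identity outside a compact set, so it is bounded. Finally, $\nabla\ell=(\partial\Psi)^*\Psi$, and the smallest singular value of $\partial\Psi$ is bounded away from $0$. This gives the PL inequality. ∎

**Proof of Theorem 3.2(ii).** Choose $S$ in Lemma B.2 such that also $S^2/2\ge3\max_{E\times[-1,1]}|G|$. Choose $\eta\le1$ such that (14) holds near $E\times[-\eta,\eta]$, and then $j_0$ as in Proposition B.1. Let $t=h_*-H_{j_0}$. It is continuous because $\sum_j\epsilon_j<\infty$.

There is an $R_0>0$ such that every $f_0$ with $\|f_0\|_{H^r}\le R_0$ satisfies the hypotheses of Proposition B.1. By (14) and induction, the iterates (2) satisfy $f_i-t=h_i-h_*$. Hence
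$$\tfrac13S^2\le\ell\big(f_i(x)-t(x)\big)\le\tfrac23S^2\qquad\text{for all }i\text{ and }x.\tag{15}$$
This proves the claim for $R=R_0$.

For general $R$, put $\vartheta=R/R_0$, and replace $\Psi$ by $\vartheta\Psi(\cdot/\vartheta)$ and $t$ by $\vartheta t$. This multiplies all trajectories by $\vartheta$ and leaves $L$ and $\lambda_\ell$ unchanged. Lastly, differentiating $\nabla_{u_a}G$ with respect to $z_a$ at a point of $E$ with $|z_a|=1$ shows that $L\ge Q\ge2$. ∎

**Remark B.3 (A constant optimum).** Take $R=R_0$. For large $S$, choose a cutoff $\chi$ on $\mathbb R^{17}$ that equals $1$ on the ball of radius $6D+3$, vanishes outside the ball of radius $S/2$, and has $|\nabla\chi|\le1/(6D+2)$. For each $x$, the map $f\mapsto f+\chi(f)H_{j_0}(x)$ is a diffeomorphism fixing $h_*$, with derivative within $\frac12$ of the identity. So the integrand
$$\iota(x,f)=\ell\big(f+\chi(f)H_{j_0}(x)-h_*\big)$$
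is PL with a Lipschitz gradient, uniformly in $x$, and its unique minimizer is the constant $h_*$. Since $|f_i|=|h_i-H_{j_0}|\le6D+2$, it generates the same stalled iterates.

## C Finite Samples and Wide Networks

**Proof of Theorem 4.1.** Take an integer $q\ge100B^2$, and let $\epsilon_j=M_j^{-a}$ with $a=b+k$. Then $n_{j+1}/B\ge10BM_j$. It follows that both $\delta_j$ and $T_j\sum_{|\xi|>n_{j+1}}\kappa_\xi$ decay faster than every power of $M_j$. In particular (4) holds, with $D=q^{3a}$. We use the construction of Appendix B with these scales. The target is $C^b$ because $\sum_jM_j^b\epsilon_j<\infty$.

By Hoeffding's inequality and a union bound, with probability at least $1-4(2d+1)^ke^{-d^{1/3}/4}$ we have
$$\Big|\int e_\xi\,d\mu\Big|\le d^{-1/3}\qquad\text{for all }0<|\xi|\le d.$$
Assume this, and let $J$ be the largest index with $M_J\le d^{1/(18a)}$. Then $d^{-1/3}\le\epsilon_j^6$ for $j\le J$.

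We check that the proof of Proposition B.1 goes through with $K_\mu$ in place of $K$ in the recursion for $h_i$, for all stages $j\le J$. The reference trajectory is unchanged. The recursion for $h_i$ is used only in Steps 2 and 4. Write $g_i=\nabla G(h_i)$.

In Step 2, we have $|\int g_ie_{-\xi}\,d\mu|\le\|g_i\|_A=O(1)$. The total movement of the high frequencies is therefore $O(T_j\sum_{|\xi|>n_{j+1}}\kappa_\xi)=O(\epsilon^6)$, and (10) holds.

For Step 4, note that $\|Y_{\ge6j+1}\|_A=O(\epsilon^6)$. By (10), the sequence $h$ is within $O(\epsilon^6)$, in $\|\cdot\|_I$, of a sequence of trigonometric polynomials of degree at most $3M_j^6$. Since $\nabla G$ has degree $Q$, we can write $g=g'+g''$, where $g'$ has degree at most $3QM_j^6$, $\|g'\|_I=O(1)$ and $\|g''\|_I=O(\epsilon^6)$. For large $d$ we have $3QM_J^6+n_{J+1}\le d$. Hence, for $|\xi|\le n_{j+1}$,
$$\max_{i\in I}\Big|\int g_ie_{-\xi}\,d\mu-\hat g_i(\xi)\Big|\le d^{-1/3}\|g'\|_I+2\|g''\|_I=O(\epsilon^6).$$
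There are $O(M_j^k)=O(1/\epsilon)$ such frequencies. So sampling adds $O(\epsilon^5)$ to each line of (12), which the existing remainders absorb.

Thus (15) holds for all $i\le i_{J+1}$, and
$$i_{J+1}\ge T_J/\alpha\ge\|K\|\,e^{M_J^\beta},\qquad M_J>d^{1/(18a)}/q.$$
Integrating (15) against $\mu$ and $\nu$, and rescaling as before, proves the theorem for any $c<\min(\frac13,\frac\beta{18a})$. ∎

**Proof of Theorem 4.2.** Let $c_j$ be the coefficients of $\phi(\sqrt2\,\cdot)$ in the orthonormal Hermite basis. The two preactivations have variance $2$ and correlation $\cos^2\frac{x-x'}2$. By Mehler's formula the NTK equals $\sum_j(1+j)c_j^2\cos^{2j}\frac{x-x'}2$. For $n\ge0$ this gives
$$\kappa_n=\sum_{j\ge n}(1+j)\,c_j^2\,b_{j,n},\qquad b_{j,n}=4^{-j}\binom{2j}{j+n}.\tag{16}$$
The numbers $b_{j,n}$ are nonincreasing in $n$, and $b_{j,n}\le e^{-n^2/j}$ by Hoeffding's inequality. For $j\ge2n$,
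$$b_{j,n}=b_{j,0}\prod_{m=1}^n\frac{j-m+1}{j+m}\ge b_{j,0}\,e^{-2n^2/j},\qquad b_{j,0}\asymp j^{-1/2}.$$

Let $\varphi$ be the Fourier transform of $\phi''$. It equals

- $1$ for the ReLU,
- $(1+s^2)e^{-s^2/2}$ for the GELU,
- $\pi^2s^2\cosh(\pi s)/\sinh^2(\pi s)$ for the SiLU, and
- $\pi s/\sinh(\pi s)$ for the Softplus.

Gaussian integration by parts and Fourier inversion give, for $j\ge2$,
$$|c_j|=\frac{2^{j/2}}{2\pi\sqrt{j!}}\Big|\int_{\mathbb R}s^{j-2}\varphi(s)e^{-s^2}ds\Big|.$$
This vanishes for odd $j$. For even $j$, Stirling's formula gives
$$c_j^2\asymp j^{-5/2}\big(\mathbb E\,\varphi(\sqrt{\Gamma_j})\big)^2,$$
where $\Gamma_j$ has the Gamma distribution with shape $(j-1)/2$ and scale $1$.

For the ReLU, (16) shows that $\kappa_n$ is positive, nonincreasing and tends to $0$, so $\lambda(s)=\kappa_{\lfloor s\rfloor}$ is a profile. The single term $j=2n^2$ gives $\kappa_n\ge cn^{-4}$. By Lemma 3.3 the profile is SD.

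For the other activations, $c\,e^{-C|s|^\gamma}\le\varphi(s)\le Ce^{-c|s|^\gamma}$, with $\gamma=2$ for the GELU and $\gamma=1$ otherwise. We have $\mathbb P(\Gamma_j\le j)\ge\frac12$ by Markov's inequality and $\mathbb P(\Gamma_j\le j/8)\le e^{-cj}$ by Chernoff's bound. Hence, for even $j\ge2$ and with new constants,
$$c\,e^{-Cj^{\gamma/2}}\le c_j^2\le Ce^{-cj^{\gamma/2}}.$$

Let $\beta=2\gamma/(\gamma+2)$. Since $j^{\gamma/2}+n^2/j\ge n^\beta$ for all $j\ge1$, (16) gives $\kappa_n\le Ce^{-cn^\beta}$. Keeping a single even $j\ge2n$ of order $n^{4/(\gamma+2)}$ gives $\kappa_n\ge c\,e^{-Cn^\beta}$. So $e^{-n^\beta}$ is a profile, and it is not SD.

Finally, the Fourier coefficients of the covariance of $f_0$ are at most $\kappa_n$. Thus $\mathbb E\|f_0\|_{H^r}^2<\infty$ for every $r$. Take $r$ from Theorem 4.1 with $b=1$, and choose $R$ with $\mathbb P(\|f_0\|_{H^r}>R)\le\delta$. Theorems 3.2(ii) and 4.1 with this $R$ give the last claim. ∎
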